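\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\BB{\mathbb B}
\def\EE{\mathbb E}
\def\Sp{\mathbb S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Approximating Composite Functions in High Dimensions:\\ The Threshold for Shallow Networks Is Cubic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, Shi and Zhou showed that deep convolutional neural networks approximate composite functions $f\circ Q$, with a polynomial feature $Q$ and a Lipschitz-$\alpha$ function $f$, at a univariate rate. They used radial functions to separate these networks from shallow ones in a fixed dimension $d$. We ask which features give a separation when $d$ grows and the accuracy stays fixed, and find that the threshold is degree three. For features of degree at most $q\geq 3$ bounded on the unit ball, we determine the error of shallow networks of width $N$, with arbitrary weights and continuous activation functions. The result holds up to absolute constants for all $d,N,q,\alpha$. As $d\to\infty$, the width needed for a small accuracy $\epsilon$ is $d^{\Theta(q\epsilon^{-1/\alpha})}$, whereas width $O_\epsilon(d)$ suffices for all quadratic features. For a typical cubic form $Q$, even $\cos Q$ cannot be approximated with vanishing error by shallow networks of polynomial width. The convolutional networks approximate it with polynomially many parameters.
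\end{abstract}

\section{Introduction}

{\bf Deep convolutional neural networks} (DCNNs) are applied to data of very high dimension, so a comparison with shallow networks should say what happens as the dimension grows. Mao, Shi and Zhou \cite{MSZ} compared the two on {\bf composite functions} $f\circ Q$, where the feature $Q$ is a polynomial on $\RR^d$ and $f$ is a univariate Lipschitz-$\alpha$ function. Their network has two groups of convolutional layers, a downsampling operator between them, and a last layer of width $2N+3$. Its hypothesis space ${\mathcal H}_N$ approximates $f\circ Q$ with error $O(N^{-\alpha})$. For shallow networks of width $N$ they gave a lower bound $c_dN^{-1/(d-1)}$ on radial Lipschitz functions, whose feature is $Q(x)=|x|^2$.

These statements fix $d$ and let $N$ grow. In that regime the degree of the feature hardly matters: all degrees $q\geq2$ lead to the same exponent for shallow networks. Here we ask a question about the opposite regime. \emph{For which degrees $q$ can shallow networks of width polynomial in $d$ approximate all functions $f\circ Q$ with an error tending to zero?}

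Our first purpose is to show that this is impossible for $q\geq3$. Theorem \ref{main} gives much more, namely the order of the error for every dimension, width and degree.

Our second purpose is to show that the obstruction is typical. By Theorem \ref{generic} it is present for most cubic forms $Q$, for every fixed $f$ which is not a polynomial near the origin, and for a mean square error.

Our last purpose is to complete the comparison. Shallow networks of almost linear width handle all quadratic features (Theorem \ref{quadratic}), and the DCNNs of \cite{MSZ} have polynomial size for each fixed degree (Theorem \ref{deep}).

\begin{definition}
Let $d\geq2$, $q,N\in\NN$, $0<\alpha\leq1$, and let $\BB$ be the closed unit ball of $\RR^d$. The class of composite functions is
$$ {\mathcal F}_{q,\alpha}=\left\{f\circ Q:\ \deg Q\leq q,\ \|Q\|_{C(\BB)}\leq1,\ |f(s)-f(t)|\leq|s-t|^\alpha \hbox{ on } [-1,1]\right\}. $$
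The hypothesis space of shallow networks of width $N$ is
$$ {\mathcal S}_N=\Big\{\sum_{i=1}^N\sigma_i(a_i\cdot x):\ \sigma_i\in C(\RR),\ a_i\in\RR^d\Big\}. $$
We write $\dist(U,V)=\sup_{F\in U}\inf_{G\in V}\|F-G\|_{C(\BB)}$ and
$$ n_m=\binom{d-1+m}{m},\qquad m(d,N)=\min\{m\in\NN:\ n_m>N\}. $$
\end{definition}

The space ${\mathcal S}_N$ is the one used in \cite{MSZ}: each neuron has its own activation function and no weight is bounded. The number $n_m$ is the dimension of the space of forms (homogeneous polynomials) of degree $m$. Every polynomial of degree at most $m$ lies in ${\mathcal S}_{n_m}$ \cite[Lemma 1]{MSZ}, so ${\mathcal S}_N$ contains all polynomials of degree less than $m(d,N)$.

Our lower bounds rest on two ideas. The first is to attach to a random trilinear form $T$ a family of probability measures $\mu_t$ concentrated near the level sets $\{T=t\}$. For a bounded shallow network $G$, the function $t\mapsto\int G\,d\mu_t$ turns out to be almost a polynomial of degree $O(m(d,N))$. The reason is that its $j$-th Taylor coefficient carries a factor $(j/d)^{j/8}$, which comes from averaging over the third argument of $T$ and has no counterpart for bilinear forms. The measures $\mu_t$ locate $T$ only to within $d^{-1/2}$. The second idea is to multiply $G$ by a polynomial window in $T$, which improves the resolution up to order $1/d$ and uses only a small part of that factor.

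\section{Main Results}

The results of this section are proved in Sections \ref{construct}, \ref{lower} and \ref{upper}. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Rates of shallow networks for composite functions}

\begin{theorem}\label{main}
For all $d\geq2$, $q\geq3$, $N\in\NN$ and $0<\alpha\leq1$,
\begin{equation}\label{mainbound}
c\min\left\{1,\frac{q}{m(d,N)}\right\}^\alpha\leq\dist({\mathcal F}_{q,\alpha},{\mathcal S}_N)\leq C\min\left\{1,\frac{q}{m(d,N)}\right\}^\alpha.
\end{equation}
\end{theorem}

The upper bound comes from replacing $f$ by a polynomial $p$ and then treating $p\circ Q$ as an arbitrary polynomial of its degree. Thus, from degree three on, no shallow network makes essentially better use of the composite form than this.

Estimating the binomial coefficients gives
$$ m(d,N)\asymp\frac{\log N}{\log(2+d/\log N)}\quad(d\leq N\leq2^d),\qquad m(d,N)\asymp dN^{\frac1{d-1}}\quad(N\geq2^d). $$
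For $N=\lfloor d^A\rfloor$ with fixed $A\geq1$ and large $d$ we have $m(d,N)=\lfloor A\rfloor+1$, so the error stays of order $\min\{1,q/A\}^\alpha$. For fixed $q$ and $\alpha$, the error tends to zero as $d\to\infty$ if and only if $\log N/\log d\to\infty$. A fixed small accuracy $\epsilon$ requires width $d^{\Theta(q\epsilon^{-1/\alpha})}$, with constants depending only on $\alpha$.

\subsection{Typical cubic features}

The next result concerns individual functions. Let $\omega(f,\cdot)$ be the modulus of continuity of $f\in C[-1,1]$, and let $\|\cdot\|_\rho$ be the norm of $L_2(\rho)$. We fix the absolute constants
\begin{equation}\label{constants}
K=30,\qquad\kappa=\frac1{4K+4},\qquad\tau=\frac{\kappa}{32K},
\end{equation}
and measure the distance of $f$ from polynomials by
$$ E_k(f)=\min_{\deg p<k}\frac1{2\tau}\int_{-\tau}^\tau|f(s)-p(s)|\,ds. $$

\begin{theorem}\label{generic}
Let $Q(x)=\kappa d^{-1/2}\sum_{a,b,c=1}^dg_{abc}x_ax_bx_c$ with independent standard normal $g_{abc}$. With probability tending to $1$ as $d\to\infty$, we have $\|Q\|_{C(\BB)}\leq1$ and there is a probability measure $\rho$ on $\BB$ such that
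\begin{equation}\label{genericbound}
\sqrt2\inf_{G\in{\mathcal S}_N}\|f\circ Q-G\|_\rho\geq E_k(f)-2\omega(f,d^{-1/3})-10N\left(\frac kd\right)^{k/8}\|f\|_\infty
\end{equation}
for all $f\in C[-1,1]$, $N\in\NN$ and integers $1\leq k\leq d/4$.
\end{theorem}

If $N\leq d^A$ and $k>8A$ is fixed, the right-hand side tends to $E_k(f)$. This is positive whenever $f$ is not a polynomial on $[-\tau,\tau]$, for example when $f$ is the cosine or the ReLU. In regression with marginal distribution $\rho$ and regression function $f\circ Q$, the excess generalization error of $G$ is $\|f\circ Q-G\|^2_\rho$. It therefore stays away from zero for all shallow networks of polynomial width, whatever the sample size.

\subsection{Quadratic features}

The condition $q\geq3$ in Theorem \ref{main} cannot be dropped.

\begin{theorem}\label{quadratic}
For $N\geq2d$ we have $\dist({\mathcal F}_{2,\alpha},{\mathcal S}_N)\leq C\left(\log(N/d)\right)^{-\alpha}$.
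\end{theorem}

So for quadratic features the error tends to zero as soon as $N/d\to\infty$.

\subsection{Polynomial complexity of DCNNs}

The constant in the approximation theorem of \cite{MSZ} depends on a decomposition of $Q$ into ridge monomials. For a comparison in growing dimension it has to be bounded uniformly in $Q$.

\begin{theorem}\label{deep}
Let $q,N\in\NN$. The DCNN of \cite[Definition 1]{MSZ}, with filter length $2\leq s\leq d$ and $\lceil(n_qd-1)/(s-1)\rceil$ layers in its first group, satisfies
$$ \dist({\mathcal F}_{q,\alpha},{\mathcal H}_N)\leq C_q\left(d^{2q}/N\right)^\alpha $$
with at most $C_qd^q(N+d)$ free parameters, where $C_q$ depends only on $q$.
\end{theorem}

For cubic features, $O(d^{10})$ free parameters thus give the error $O(d^{-\alpha})$. By Theorems \ref{main} and \ref{generic}, shallow networks of polynomial width cannot match this.

\section{Comparisons and Discussion}

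For fixed $d$, ridge approximation of radial functions was compared with polynomial approximation by Konovalov, Leviatan and Maiorov \cite{KLM}, and the lower bound of \cite{MSZ} is drawn from that theory. We use radial functions only for exponentially large widths. Lemma \ref{wide} is a form of this comparison with explicit constants, based on the orthogonal expansion of \cite{Petrushev}. The new content of Theorem \ref{main} lies in the range $N=e^{o(d)}$, where Theorem \ref{quadratic} shows that radial functions are too easy.

Exponential lower bounds in growing dimension were proved by Eldan and Shamir \cite{ES} and Daniely \cite{Daniely}, and more recently under Gaussian and product measures \cite{BGO,Product}. In these results the Lipschitz constant, the radius of the domain or the inverse accuracy grows with $d$. Nichani, Damian and Lee \cite{NDL} obtained a superpolynomial bound on the width or the weights for the ReLU of a quadratic form. Their form is normalized by its variance, so its supremum grows with $d$.

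When all these quantities stay bounded, Safran, Eldan and Shamir \cite{SES} approximated radial Lipschitz functions with width $\exp(O(\epsilon^{-9}\log(d/\epsilon)))$. Venturi et al.\ \cite{Venturi} lowered $9$ to $5$ and treated further compositional targets. In these upper bounds the exponent of $d$ grows with $1/\epsilon$. Our results show that for functions $f\circ Q$ such growth is necessary exactly when $q\geq3$, and give its order.

The closest lower bound is that of Safran, Reichman and Valiant \cite{SRV}. They proved an exponential separation at constant accuracy on the unit ball, for a Lipschitz embedding of the inner product modulo $2$ and for networks with exponentially bounded weights. By (\ref{mainbound}), no exponential bound at constant accuracy holds for features of fixed degree. Our lower bound is sharp for this class, needs no condition on the weights, and applies to entire functions such as $\cos Q$, whose derivatives of each order are bounded on $\BB$ independently of $d$.

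Several ingredients of the proof come from elsewhere. Averaging over level sets to reach a univariate polynomial goes back to Minsky and Papert \cite{MP}. The use of spherical harmonics on a product of spheres follows \cite{Daniely}. That random three-party correlations behave very differently from two-party ones is known from XOR games \cite{BV}, and Lemma \ref{decay} is a relative of Montanaro's weak multiplicativity for random channels \cite{Montanaro}. In proving it we square the slices of a tensor as in \cite{HSS}, and apply matrix concentration on a space of high degree as in the algorithms for tensor principal component analysis of \cite{WAM,Hastings}. Theorem \ref{quadratic} uses Barron's sampling method \cite{Barron}, and Theorem \ref{deep} is a short supplement to \cite{MSZ}.

Our cubic features are random, and we do not give explicit ones. We also do not find the exact exponent of $d$ for an individual function: for $Q^k$ with a typical cubic $Q$ and a small fixed accuracy, our bounds place it between $k/8$ and $3k$.

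\section{Constructing Measures for a Cubic Feature}\label{construct}

In this section $d\geq12$, $n=\lfloor(d-1)/3\rfloor\geq d/4$, and $\Sp$ is the unit sphere of $\RR^n$ with its uniform probability measure. Let $A_1,\ldots,A_n$ be $n\times n$ matrices whose entries are independent $N(0,1/n)$ variables, and set
$$ A(v)=\sum_{i=1}^nv_iA_i,\qquad T(u,v,w)=w\cdot A(v)u,\qquad u,v,w\in\RR^n. $$

\subsection{Bounding an operator on polynomials}

In this subsection and the next, polynomials carry the Fischer inner product, for which the monomials are orthogonal and $\|y^\beta\|^2=\beta!$. It is invariant under orthogonal changes of variables, and multiplication by a variable is adjoint to differentiation in it. The norm of a product of polynomials in disjoint variables is the product of their norms. If $y\in\RR^n$ is a group of variables and $\deg P\leq m$, Euler's identity gives
\begin{equation}\label{fischer}
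\sum_a\|\partial_{y_a}P\|^2\leq m\|P\|^2,\qquad\sum_a\|y_aP\|^2\leq(m+n)\|P\|^2.
\end{equation}
The adjoint of the first inequality reads $\|\sum_ay_aP_a\|^2\leq m\sum_a\|P_a\|^2$ for $\deg P_a<m$. Hence, if $y'$ is another group of variables or $y'=y$,
\begin{equation}\label{multiply}
\|(y\cdot y')P\|^2\leq m(m+n)\|P\|^2,\qquad\deg P\leq m-2.
\end{equation}

Let ${\mathcal P}_j$ be the space of forms of degree $2j$ in $(y,y',z,z')\in\RR^{4n}$. On it we define
$$ X_{ab}=z_a\partial_{y_b}+z'_a\partial_{y'_b},\qquad D_i=\sum_{a,b=1}^n(A_i)_{ab}X_{ab}, $$
$$ W=\EE D_1^2=\frac1n\sum_{a,b=1}^nX_{ab}^2,\qquad H=\frac1n\sum_{i=1}^nD_i^2-W. $$
All these operators commute with each other.

\begin{lemma}\label{good}
With probability tending to $1$ as $n\to\infty$, the operator and Frobenius norms of $A(v)$ satisfy
\begin{equation}\label{goodA}
\|A(v)\|\leq K,\qquad\left|\|A(v)\|_F^2-n\right|\leq K\sqrt n,\qquad\forall v\in\Sp,
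\end{equation}
and
\begin{equation}\label{goodH}
\|H\|_{{\mathcal P}_j\to{\mathcal P}_j}\leq624\,j\,(j/n)^{1/4},\qquad j=1,\ldots,n.
\end{equation}
\end{lemma}

\begin{proof}
Take a $\frac14$-net of $\Sp$ with at most $9^n$ points. For fixed $u,v,w\in\Sp$, the variable $T(u,v,w)$ is $N(0,1/n)$. So $|T|\leq4$ on all triples from the net, except with probability $2\cdot9^{3n}e^{-8n}\to0$. Trilinearity then gives $|T|\leq16$ on $\Sp^3$. The singular values of a standard Gaussian $n^2\times n$ matrix lie in $[n-2\sqrt n,n+2\sqrt n]$ with probability at least $1-2e^{-n/2}$ \cite[Theorem II.13]{DS}. Applied to the map $v\mapsto\sqrt nA(v)$, this gives the second bound in (\ref{goodA}).

Now fix $j\leq n$, and put $\varsigma=24j$ and $\epsilon=(j/n)^{1/4}$. Let $S_{ab}=X_{ab}+X_{ab}^*$ and $S_i=D_i+D_i^*$. Each $S_{ab}$ is a sum of four terms, one for each differentiated group of variables. By (\ref{fischer}),
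$$ \frac1n\sum_{a,b}\|S_{ab}P\|^2\leq\frac4n(2j+n)\,2j\,\|P\|^2\leq\varsigma\|P\|^2,\qquad P\in{\mathcal P}_j. $$
So the map $\Gamma:P\mapsto n^{-1/2}\sum_{a,b}S_{ab}P\otimes e_{ab}$ into ${\mathcal P}_j\otimes\RR^{n^2}$ has norm at most $\sqrt\varsigma$.

By Wick's formula, $\EE S_i^{2m}$ is a sum of $(2m-1)!!$ terms, one for each pairing of the $2m$ factors. As in \cite{HT}, each term is a product of $2m$ maps of norm at most $\sqrt\varsigma$: the first member of a pair applies $\Gamma$ and creates a tensor factor $\RR^{n^2}$, and the second member removes that factor by $\Gamma^*$. Hence $\|\EE S_i^{2m}\|\leq m!(2\varsigma)^m$. For $|\theta|\leq1/(4\varsigma)$ it follows that
$$ \log\EE e^{\theta S_i^2}\preceq\EE e^{\theta S_i^2}-I\preceq\theta\,\EE S_i^2+8\theta^2\varsigma^2I. $$
For a fixed symmetric matrix $B$ and a random one $Y$, we have $\EE\tr e^{B+Y}\leq\tr\exp(B+\log\EE e^Y)$ \cite[Corollary 3.3]{Tropp}. Applying this $n$ times to $M=\frac1n\sum_i(S_i^2-\EE S_i^2)$ yields
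$$ \EE\tr e^{\theta nM}\leq e^{8n\theta^2\varsigma^2}\dim{\mathcal P}_j,\qquad\hbox{where}\quad\dim{\mathcal P}_j\leq(3en/j)^{2j}\leq e^{5\sqrt{nj}}. $$
Take $\theta=\pm\epsilon/(4\varsigma)$ and note that $n\epsilon^2=\sqrt{nj}$. Markov's inequality gives
$$ \hbox{Prob}\{\|M\|>26\varsigma\epsilon\}\leq2\exp\left\{\left(5+\tfrac12-\tfrac{13}2\right)\sqrt{nj}\right\}\leq2e^{-\sqrt n}. $$

Finally, let $U_\phi$ be the unitary operator multiplying each monomial of degree $\ell$ in $(z,z')$ by $e^{\mathrm{i}\ell\phi}$. Then $U_\phi D_iU_\phi^*=e^{\mathrm{i}\phi}D_i$, so
$$ H=\frac1{2\pi}\int_0^{2\pi}e^{-2\mathrm{i}\phi}U_\phi MU_\phi^*\,d\phi $$
and $\|H\|\leq\|M\|$. A union bound over $j\leq n$ proves (\ref{goodH}).
\end{proof}

In the next three lemmas the matrices $A_i$ are fixed and satisfy (\ref{goodA}) and (\ref{goodH}).

\subsection{Producing measures near the level sets}

Let $|t|\leq1/(4K)$. Draw $v$ uniformly from $\Sp$. Given $v$, draw a centered Gaussian pair $(Y,Z)\in\RR^n\times\RR^n$ with
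$$ \EE YY^T=\EE ZZ^T=I,\qquad\EE ZY^T=tA(v), $$
which is possible since $\|tA(v)\|<1$. We denote by $\mu_t$ the law of $(Y/|Y|,v,Z/|Z|)$ on $\Sp^3$. In particular, $\mu_0$ is the uniform measure.

\begin{lemma}\label{concentration}
There is an absolute constant $C_1$ such that
$$ \|T-t\|_{L_r(\mu_t)}\leq C_1\sqrt{r/n},\qquad1\leq r\leq n,\quad|t|\leq1/(4K). $$
\end{lemma}

\begin{proof}
Given $v$, each of $Z\cdot A(v)Y$, $|Y|^2$, $|Z|^2$ is a quadratic form of bounded operator norm in a standard Gaussian vector of $\RR^{2n}$. Their means are $t\|A(v)\|_F^2$, $n$ and $n$. By diagonalization and Bernstein's inequality, each differs from its mean by at most $C(\sqrt{rn}+r)$ in $L_r$. Also
$$ \left|T-\frac{Z\cdot A(v)Y}n\right|=|T|\left|1-\frac{|Y||Z|}n\right|\leq K\left|1-\frac{|Y|^2}n\right|+K\left|1-\frac{|Z|^2}n\right|. $$
Together with (\ref{goodA}), this proves the lemma.
\end{proof}

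Next we expand $\mu_t$ in powers of $t$. Extend $\varphi\in C(\Sp)$ by $\varphi(y)=\varphi(y/|y|)$. With a standard Gaussian vector $g$, write
$$ \EE\,\varphi(y+g)=\sum_{j\geq0}\varphi_j(y), $$
where $\varphi_j$ is a form of degree $j$. The coefficient of $y^\beta$ is $\EE[\varphi(g)\mathrm{He}_\beta(g)]/\beta!$, with the Hermite polynomial $\mathrm{He}_\beta$. This has two consequences. First, $\sum_j\|\varphi_j\|^2=\|\varphi\|^2_{L_2(\Sp)}$. Second, $\varphi_j$ depends only on $\Pi_j\varphi$, where $\Pi_j$ is the orthogonal projection of $L_2(\Sp)$ onto the polynomials of degree at most $j$.

Given $v$, Mehler's formula states that
\begin{equation}\label{mehler}
\EE\,\varphi(Y)\psi(Z)=\sum_{j\geq0}t^jB_j(\varphi,\psi;v),\qquad B_j(\varphi,\psi;v):=\left\langle\psi_j(z),\varphi_j(A(v)^Tz)\right\rangle.
\end{equation}
Indeed, for the functions $e^{a\cdot y-|a|^2/2}$ and $e^{b\cdot z-|b|^2/2}$ both sides equal $e^{tb\cdot A(v)a}$, and such functions span a dense subspace of the Gaussian $L_2$ space. The following bound is the key estimate of the paper.

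\begin{lemma}\label{decay}
If $\varphi,\psi\in C(\Sp)$ have norm $1$ in $L_2(\Sp)$, then for every $j\geq1$,
$$ \left(\int_\Sp B_j(\varphi,\psi;v)^2\,dv\right)^{1/2}\leq\eta_j:=K^j\min\left\{1,(j/n)^{j/8}\right\}. $$
\end{lemma}

\begin{proof}
By the singular value decomposition, the substitution $y=A(v)^Tz$ has norm at most $K^j$ on forms of degree $j$. So $|B_j|\leq K^j$, and we may assume $j\leq n$. Put $\epsilon=(j/n)^{1/4}$.

Let $\Phi=\varphi_j(y)\varphi_j(y')$ and $\Psi=\psi_j(z)\psi_j(z')$. These elements of ${\mathcal P}_j$ have norm at most $1$. The operator $\sum_iv_iD_i$ is the derivative in $(y,y')$ along $(A(v)^Tz,A(v)^Tz')$. By Taylor's formula,
$$ B_j(\varphi,\psi;v)^2=\frac1{(2j)!}\Big\langle\Psi,\Big(\sum_iv_iD_i\Big)^{2j}\Phi\Big\rangle. $$
This is a nonnegative form of degree $2j$ in $v$. Its mean over $\Sp$ is at most its mean under $N(0,I/n)$, because $\EE|v|^{2j}\geq1$ under the latter law. Since the $D_i$ commute, the Gaussian mean of $(\sum_iv_iD_i)^{2j}$ is $(2j-1)!!\,(\frac1n\sum_iD_i^2)^j$. Therefore
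\begin{equation}\label{binomial}
\int_\Sp B_j^2\,dv\leq\frac{\langle\Psi,(W+H)^j\Phi\rangle}{2^jj!}\leq\frac1{2^jj!}\sum_{p=0}^j\binom jp\left\|(W^*)^p\Psi\right\|\,\|H\|^{j-p}.
\end{equation}

To bound $(W^*)^p\Psi$ we use that $\psi$ is homogeneous of degree zero. The function $\EE\,\psi(z+\sqrt sg)$ solves the heat equation $\partial_s=\frac12\Delta$ and is invariant under $(z,s)\mapsto(\lambda z,\lambda^2s)$. At $s=1$ it is therefore annihilated by $z\cdot\nabla+\Delta$. This means that $\Delta\psi_{i+2}=-i\psi_i$ for all $i\geq0$, whence
\begin{equation}\label{trace}
\|\Delta^p\psi_j\|\leq j^p,\qquad p\geq0.
\end{equation}
Now
$$ nW^*=|y|^2\Delta_z+2(y\cdot y')\nabla_z\cdot\nabla_{z'}+|y'|^2\Delta_{z'}. $$
So $(nW^*)^p\Psi$ is a sum of $4^p$ terms of the form
$$ |y|^{2p_1}|y'|^{2p_2}(y\cdot y')^{p_3}\ \cdot\ (\nabla_z\cdot\nabla_{z'})^{p_3}\left[\Delta^{p_1}\psi_j(z)\,\Delta^{p_2}\psi_j(z')\right],\qquad p_1+p_2+p_3=p. $$
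By (\ref{multiply}), the factor in $(y,y')$ has norm at most $(6jn)^{p/2}$. The factor in $(z,z')$ has norm at most
$$ \sum_{I\in\{1,\ldots,n\}^{p_3}}\|\partial_I\Delta^{p_1}\psi_j\|\,\|\partial_I\Delta^{p_2}\psi_j\|\leq j^{p_3}\|\Delta^{p_1}\psi_j\|\,\|\Delta^{p_2}\psi_j\|\leq j^p, $$
by the Cauchy--Schwarz inequality, (\ref{fischer}) and (\ref{trace}). Hence
$$ \|(W^*)^p\Psi\|\leq\big(4j\sqrt{6j/n}\big)^p\leq(10j\epsilon)^p. $$
With (\ref{goodH}) and $j!\geq(j/e)^j$, the right-hand side of (\ref{binomial}) is at most $(634j\epsilon)^j/(2^jj!)\leq(900\epsilon)^j=\eta_j^2$.
\end{proof}

\subsection{Averaging shallow networks}

By the Weierstrass theorem, networks with polynomial activation functions are uniformly dense in ${\mathcal S}_N$ on $\BB$. It is enough to prove lower bounds for them. We evaluate them at the points
\begin{equation}\label{points}
x=\tfrac12(u,v,w,\xi,0)\in\BB,\qquad u,v,w\in\Sp,\quad|\xi|\leq1,
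\end{equation}
where $0$ fills the remaining $d-3n-1$ coordinates. For fixed $\xi$, such a network has the form
\begin{equation}\label{form}
G=\sum_{i=1}^Ng_i(\theta_i\cdot u,\,v,\,\theta_i'\cdot w)
\end{equation}
with polynomials $g_i$ and vectors $\theta_i,\theta_i'\in\Sp$. The next bound involves the norm of the whole sum and not the norms of its terms. This is why no condition on the weights is needed.

\begin{lemma}\label{average}
Let $G$ have the form (\ref{form}), let $p$ be a univariate polynomial of degree at most $r$, and let $F=G\cdot p(T)$. For $1\leq k\leq n$ and $|t|\leq1/(4K)$, the function $t\mapsto\int F\,d\mu_t$ differs from its Taylor polynomial of degree $k-1$ at $0$ by at most
$$ 4N(r+1)\binom{n+r}r\left(\frac kd\right)^{k/8}\|F\|_{L_2(\mu_0)}. $$
\end{lemma}

\begin{proof}
Let $V$ be the span of the functions $(\theta_i\cdot u)^\ell R(u)$ on $\Sp$, with $i\leq N$, $\ell\geq0$ and $\deg R\leq r$. Define $V'$ in the same way from the $\theta_i'$. Then $F$ is a finite sum of products $\varphi(u)g(v)\psi(w)$ with $\varphi\in V$ and $\psi\in V'$. By (\ref{mehler}), $\int F\,d\mu_t=\sum_j\gamma_jt^j$, where each product contributes $\int_\Sp g(v)B_j(\varphi,\psi;v)\,dv$ to $\gamma_j$.

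In the definition of $V$ we may replace $(\theta_i\cdot u)^\ell$ by the zonal spherical harmonic of degree $\ell$ with pole $\theta_i$. If $\ell>j+r$, its product with $R$ is annihilated by $\Pi_j$. So $\Pi_jV$ and $\Pi_jV'$ have dimension at most
$$ M_j=N(j+r+1)\binom{n+r}r. $$

Apply $\Pi_j$ to $F$ in both $u$ and $w$. This leaves $\gamma_j$ unchanged and does not increase the norm in $L_2(\mu_0)$. The result is $\sum_{\varphi,\psi}\varphi(u)g_{\varphi\psi}(v)\psi(w)$, where $\varphi,\psi$ run over orthonormal bases of $\Pi_jV,\Pi_jV'$ and $\sum\|g_{\varphi\psi}\|_{L_2(\Sp)}^2\leq\|F\|_{L_2(\mu_0)}^2$. There are at most $M_j^2$ terms, so Lemma \ref{decay} and the Cauchy--Schwarz inequality give
$$ |\gamma_j|\leq M_j\eta_j\|F\|_{L_2(\mu_0)}. $$
The function $2^{-j}\min\{1,(j/n)^{j/8}\}$ decreases in $j$. For $j\geq k$ we thus have
$$ |t|^j\eta_j\leq2^{-j}\,2^{-k}(k/n)^{k/8}\leq2^{-j}(k/d)^{k/8}. $$
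Since $\sum_{j\geq0}(j+r+1)2^{-j}\leq4(r+1)$, the lemma follows.
\end{proof}

\subsection{Deriving the bound for typical cubic features}

\begin{proof}[Proof of Theorem \ref{generic}]
The net argument in Lemma \ref{good}, applied in $\RR^d$, gives $\|Q\|_{C(\BB)}\leq16\kappa\leq1$ with probability tending to $1$.

Consider the points (\ref{points}) with $\xi=0$. A monomial with one variable from each of $u,v,w$ collects six of the $g_{abc}$. These monomials add up to $\beta T(u,v,w)$, where $\beta=\kappa\sqrt{6n/d}/8\in[\kappa/8,\kappa]$ and $T$ is distributed as at the beginning of this section. The sum $Q'$ of the other monomials is independent of $T$, and $\EE Q'(x)^2\leq1/d$ for each $x\in\BB$.

Suppose that $T$ satisfies the conclusions of Lemma \ref{good}. For $|s|\leq\tau$ we have $|s/\beta|\leq1/(4K)$. Let $\rho_s$ be the image of $\mu_{s/\beta}$ in $\BB$, and put
$$ \rho=\frac12\rho_0+\frac1{4\tau}\int_{-\tau}^\tau\rho_s\,ds,\qquad\Xi=\frac1{2\tau}\int_{-\tau}^\tau\int|Q-s|\,d\rho_s\,ds. $$
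By Lemma \ref{concentration} and the independence of $Q'$, the conditional mean of $\Xi$ given $T$ is at most $Cd^{-1/2}$. So $\Xi\leq d^{-1/3}$ with probability tending to $1$. We fix $Q$ with all these properties.

Let $G\in{\mathcal S}_N$ have polynomial activation functions, and let $\delta=\|f\circ Q-G\|_\rho$. Since $E_k(f)\leq\|f\|_\infty$, we may assume $\delta\leq\|f\|_\infty$. Then $\|G\|_{\rho_0}\leq(1+\sqrt2)\|f\|_\infty$. The inequality $|f(Q)-f(s)|\leq(1+d^{1/3}|Q-s|)\,\omega(f,d^{-1/3})$ gives
$$ \frac1{2\tau}\int_{-\tau}^\tau\left|f(s)-\int G\,d\rho_s\right|ds\leq2\omega(f,d^{-1/3})+\sqrt2\,\delta. $$
By Lemma \ref{average} with $r=0$, the function $s\mapsto\int G\,d\rho_s$ is uniformly within $10N(k/d)^{k/8}\|f\|_\infty$ of a polynomial of degree less than $k$. This proves (\ref{genericbound}).
\end{proof}

\section{Shallow Networks Do No Better Than Polynomials}\label{lower}

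This section proves Theorem \ref{main}. Put $L=52/\tau$. We call a function $h:[-\frac12,\frac12]\to[-1,1]$ {\it $k$-oscillating} if it is Lipschitz with constant $Lk$ and takes the values $1$ and $-1$ alternately at $2k+1$ points of $[-\tau,\tau]$.

\subsection{Bounding networks of moderate width}

\begin{lemma}\label{narrow}
There is an absolute constant $0<c_0\leq\frac12$ with the following property. If $1/c_0\leq k\leq c_0d$ and $N\leq(d/k)^{k/10}$, then there is a cubic polynomial $Q$ with $\|Q\|_{C(\BB)}\leq\frac12$ such that
$$ \|h\circ Q-G\|_{C(\BB)}\geq\tfrac14 $$
for every $k$-oscillating $h$ and every $G\in{\mathcal S}_N$.
\end{lemma}

\begin{proof}
We have $d\geq c_0^{-2}$, so for small $c_0$ there are matrices satisfying (\ref{goodA}) and (\ref{goodH}). Write the first $3n+1$ coordinates of $x$ as $\frac12(u,v,w,\xi)$, and put
$$ Q(x)=\kappa\left(T(u,v,w)+\xi\right). $$
On $\BB$ we have $|u||v||w|\leq2$ and $|\xi|\leq2$, so $|Q|\leq\frac12$. Suppose that $\|h\circ Q-G\|_{C(\BB)}<\frac14$ for some $G\in{\mathcal S}_N$ with polynomial activation functions. Then $|G|\leq2$.

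First we localize near a level set. Let
$$ \lambda=8Lk,\qquad b=\max\left\{1/\lambda,\ 2C_1/\sqrt n\right\},\qquad r=\left\lceil(100b\lambda)^2\right\rceil. $$
Since $r\leq C(1+k^2/d)$, a small $c_0$ ensures $2b\leq1$, $r\leq k/100$ and $k\leq n$. Draw $(u,v,w)$ from $\mu_t$ and, independently, $\xi$ uniformly from $[-2b,2b]$. We denote the expectation by $\EE_t$, evaluate $G$ at the point (\ref{points}), and put $U=T+\xi-t$.

The density of $U$ is at most $1/(4b)$. It is at least $1/(8b)$ on $[-b,b]$, because $\mu_t\{|T-t|\leq b\}\geq\frac12$ by Lemma \ref{concentration}. The window $\chi(y)=(\sin y/y)^4$ satisfies $\chi\geq\frac12$ on $[-1,1]$ and $\int|y|\chi(y)\,dy\leq2$. Hence
$$ \EE_t\,\chi(\lambda U)\geq\frac1{8b\lambda},\qquad\EE_t\,|U|\chi(\lambda U)\leq\frac1{2b\lambda^2}. $$
Let $\kappa t$ be one of the $2k+1$ alternation points, so that $|t|\leq1/(4K)$ and $h(\kappa t)=\pm1$. Since $Q-\kappa t=\kappa U$, we have $\pm G\geq\frac34-\lambda|U|/8$. Therefore
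\begin{equation}\label{signal}
\pm\,\EE_t\left[G\chi(\lambda U)\right]\geq\frac1{32b\lambda}\geq\frac3{\sqrt r}.
\end{equation}

Next we replace $\chi$ by its Taylor polynomial $p$ of degree $r-1$ at $0$. As $\chi$ is the characteristic function of a distribution on $[-4,4]$, we have $|\chi^{(i)}|\leq4^i$ for all $i$. Lemma \ref{concentration} gives $(\EE_t|U|^r)^{1/r}\leq3b\sqrt r$, so
$$ \EE_t|\chi(\lambda U)-p(\lambda U)|\leq\frac{(12b\lambda\sqrt r)^r}{r!}\leq\left(\frac{12eb\lambda}{\sqrt r}\right)^r\leq3^{-r}. $$
By (\ref{signal}), the function $R(t)=\EE_t[G\,p(\lambda U)]$ has alternating signs at $2k+1$ points, with absolute value at least $1/r$ at each of them.

Finally we approximate $R$ by a polynomial. Write $p(\lambda(y-t))=\sum_{i<r}t^ip_i(y)$. The polynomials $p_i$ have degree less than $r$, and
$$ \sum_{i<r}\ \max_{|y|\leq K+1}|p_i(y)|\leq e^{4\lambda(K+2)}\leq C^k. $$
Apply Lemma \ref{average} to $G\cdot p_i(T+\xi)$ for each $i$ and each fixed $\xi$, and then average over $\xi$. We find that $R$ differs from a polynomial of degree less than $k+r\leq2k$ by at most
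$$ 8C^kN(r+1)\binom{n+r}r\left(\frac kd\right)^{k/8}. $$
Here $\binom{n+r}r\leq(ed/r)^r\leq(100ed/k)^{k/100}$ and $N\leq(d/k)^{k/10}$. Since $\frac18-\frac1{10}-\frac1{100}=\frac3{200}$, the error is at most $r^{-1}\big(Cc_0^{3/200}\big)^k$. This is less than $1/r$ when $c_0$ is small. So a polynomial of degree less than $2k$ has $2k$ sign changes, which is impossible.
\end{proof}

\subsection{Bounding networks of exponential width}

For the remaining widths a radial feature is enough.

\begin{lemma}\label{wide}
Let $d\geq2$ and $k\geq1000L(d-1)N^{1/(d-1)}$. Then the conclusion of Lemma \ref{narrow} holds with the quadratic polynomial $Q(x)=|x|^2-\frac12$.
\end{lemma}

\begin{proof}
We use the uniform probability measures on $\BB$ and $\partial\BB$. Let ${\mathcal V}_m\subset L_2(\BB)$ consist of the polynomials of degree at most $m$ which are orthogonal to all polynomials of lower degree. It has dimension $n_m$, and its elements have the parity of $m$. We recall two properties of $P\in{\mathcal V}_m$.

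The divergence theorem for $xP^2$ gives $\int_{\partial\BB}P^2=(1+2m/d)\int_\BB P^2$, since $x\cdot\nabla P-mP$ has lower degree. So restriction to $\partial\BB$ is a multiple of an isometry from ${\mathcal V}_m$ onto the forms of degree $m$ on $\partial\BB$.

For $|\theta|=1$, the mean of $P$ over the slice $\{x\in\BB:\theta\cdot x=s\}$ is a polynomial in $s$ of degree at most $m$, with value $P(\theta)$ at $s=1$. It is orthogonal to all lower degrees for the weight $(1-s^2)^{(d-1)/2}$. A nonzero orthogonal polynomial does not vanish at an endpoint. So if $P(\theta)=0$, then $P$ is orthogonal to every function of $\theta\cdot x$.

Now let $G\in{\mathcal S}_N$ have unit directions $\theta_1,\ldots,\theta_N$. Let $R_j\in{\mathcal V}_{2j}$ be the orthonormal radial polynomials, of degree $j$ in $|x|^2$. Take an orthonormal basis $\{e_i\}$ in $L_2(\partial\BB)$ of the forms of degree $j$ vanishing at $\theta_1,\ldots,\theta_N$, and put $Y=n_j^{-1}\sum_ie_i^2$. For an orthonormal basis of all forms of degree $j$, the sum of squares equals $n_j$ on $\partial\BB$. Hence $0\leq Y\leq1$ there, and
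$$ \int_{\partial\BB}(1-Y)^2\leq\int_{\partial\BB}(1-Y)\leq N/n_j. $$
Since $R_j$ is constant on $\partial\BB$, there is $P\in{\mathcal V}_{2j}$ equal to $R_jY$ on $\partial\BB$. It is orthogonal to $G$, and $\|R_j-P\|_{L_2(\BB)}^2\leq N/n_j$. So $\langle G,R_j\rangle^2$ is at most $N/n_j$ times the squared norm of the projection of $G$ onto ${\mathcal V}_{2j}$.

Let $g(s)$ be the mean of $G$ on the sphere $|x|^2=s$, and let $J=\lfloor k/2\rfloor+1$. Summing over $j\geq J$, we obtain a polynomial $p$ of degree at most $k/2$ with
\begin{equation}\label{radialtail}
\int_0^1|g(s)-p(s)|^2\,\frac d2s^{d/2-1}\,ds\leq\frac N{n_J}\|G\|_{C(\BB)}^2.
\end{equation}

Suppose that $\|h\circ Q-G\|_{C(\BB)}<\frac14$. Then $|G|\leq2$, and there are $2k$ disjoint intervals of length $1/(Lk)$ in $[\frac14,\frac34]$ on which $|g|\geq\frac14$ with alternating signs. Group them into $k$ consecutive pairs. For at least $k/2$ pairs, $p$ does not change sign on the convex hull of the pair, and then $|g-p|\geq\frac14$ on one of its two intervals. So the left-hand side of (\ref{radialtail}) is at least $2^{1-d}/(32L)$. As $n_J\geq(k/(2(d-1)))^{d-1}$, we arrive at
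$$ 1\leq128LN\left(\frac{4(d-1)}k\right)^{d-1}\leq\frac{128L}{(250L)^{d-1}}<1, $$
a contradiction.
\end{proof}

\subsection{Deriving the sharp rate}

\begin{proof}[Proof of Theorem \ref{main}]
Write $m=m(d,N)$. By Jackson's theorem, $f$ is uniformly within $C\min\{1,q/m\}^\alpha$ of a polynomial $p$ of degree at most $\lfloor(m-1)/q\rfloor$. Since $\deg(p\circ Q)<m$, we have $p\circ Q\in{\mathcal S}_N$. This proves the upper bound.

For the lower bound we first choose an integer $k\leq Cm$ to which one of the two lemmas applies. Fix an integer $C_2\geq\max\{200,1/c_0\}$. If $C_2m\leq c_0d$, take $k=C_2m$. Then $d/k\geq2$ and
$$ N<n_m\leq(2ed/m)^m=(2eC_2\,d/k)^m\leq(d/k)^{k/10}, $$
so Lemma \ref{narrow} applies. Otherwise $d\leq Cm$, and we take $k=\lceil3000L(d+m)\rceil$. Lemma \ref{wide} applies because
$$ N<n_m\leq\left(e(d+m)/(d-1)\right)^{d-1}. $$
In both cases we obtain $Q$ of degree at most $3$, with $\|Q\|_{C(\BB)}\leq\frac12$, such that $h\circ Q$ has distance at least $\frac14$ from ${\mathcal S}_N$ for every $k$-oscillating $h$.

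Now we let the feature produce as much of the oscillation as its degree allows. Let $\ell$ be the largest odd integer not exceeding $\min\{q/3,k\}$, and let $P_\ell$ be the Chebyshev polynomial of degree $\ell$. Set
$$ \nu=\left\lceil\frac{8k}{\tau\ell}\right\rceil,\qquad h(s)=\cos\left(\pi\nu P_\ell(s)\right). $$
On $[-\frac12,\frac12]$ we have $|P_\ell'|\leq2\ell$, so $|h'|\leq2\pi\nu\ell\leq Lk$. Also $h(\sin\theta)=\cos(\pi\nu\sin\ell\theta)$. Let $\theta$ run through $[0,\tau]$. If $\ell\tau\leq\pi/2$, this function passes between $1$ and $-1$ at least $\lfloor\nu\sin\ell\tau\rfloor\geq2k$ times. If $\ell\tau>\pi/2$, it does so at least $\nu\lfloor2\ell\tau/\pi\rfloor\geq\nu\ell\tau/\pi\geq2k$ times. Thus $h$ is $k$-oscillating.

The polynomial $P_\ell\circ Q$ has degree at most $q$ and is bounded by $1$ on $\BB$. The function $f(s)=\pi^{-1}\nu^{-\alpha}\cos(\pi\nu s)$ satisfies
$$ |f(s)-f(t)|\leq\nu^{-\alpha}\min\{1,\nu|s-t|\}\leq|s-t|^\alpha. $$
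So $f\circ P_\ell\circ Q=\pi^{-1}\nu^{-\alpha}\,h\circ Q$ belongs to ${\mathcal F}_{q,\alpha}$, and its distance from ${\mathcal S}_N$ is at least $\nu^{-\alpha}/(4\pi)$. Since $\ell\geq\frac13\min\{q/3,k\}$, we have $\nu\leq C\max\{1,m/q\}$. This gives the lower bound in (\ref{mainbound}).
\end{proof}

\section{Upper Bounds in High Dimensions}\label{upper}

\subsection{Approximating functions of a quadratic feature}

\begin{proof}[Proof of Theorem \ref{quadratic}]
The space ${\mathcal S}_N$ is invariant under adding constants, so we may assume $f(0)=0$. Extend $f$ continuously to $\RR$ by constants. Write
$$ Q(x)=x\cdot(A_+-A_-)x+b\cdot x+Q(0), $$
where $A_\pm$ are the positive and negative parts of a symmetric matrix. From $|Q|\leq1$ on $\BB$ we get $\|A_\pm\|\leq2$ and $|b|\leq1$. On $\BB$ put
$$ s_\pm(x)=e^{-x\cdot A_\pm x/2}\in[1/e,1],\qquad s_0(x)=\sin(b\cdot x)\in[-\sin1,\sin1]. $$
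Then $Q=2\log(s_-/s_+)+\arcsin s_0+Q(0)$. Hence $f\circ Q=h(s_+,s_-,s_0)$ for a function $h$ on $[-1,1]^3$ with $|h|\leq1$ and Lipschitz-$\alpha$ constant at most $C$. By Jackson's theorem, $h$ is within $Ck^{-\alpha}$ of a polynomial $p$ of degree at most $k$ in each variable. Expanding $p$ in Chebyshev polynomials shows that the sum $B$ of the absolute values of its coefficients is at most $C^k$.

Each monomial $s_+^is_-^js_0^l$ equals $\EE\cos(\zeta\cdot x+\phi)$, with $\zeta=g+Sb$ and $\phi=-S\pi/2$. Here $g$ has law $N(0,iA_++jA_-)$, and $S$ is an independent sum of $l$ independent random signs. Mixing these laws and absorbing the signs of the coefficients in $\phi$ gives
$$ p(s_+,s_-,s_0)=B\,\EE\cos(\zeta\cdot x+\phi),\qquad\EE|\zeta|^2\leq3kd. $$
For $N$ independent copies of $(\zeta,\phi)$, symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} yield
$$ \EE\sup_{x\in\BB}\left|\frac1N\sum_{i=1}^N\cos(\zeta_i\cdot x+\phi_i)-\EE\cos(\zeta\cdot x+\phi)\right|\leq C\sqrt{\frac{1+\EE|\zeta|^2}N}. $$
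So $f\circ Q$ is within $Ck^{-\alpha}+C^k\sqrt{d/N}$ of ${\mathcal S}_N$. Take $k=\lfloor c\log(N/d)\rfloor$ with a small $c$. If this integer is zero, the zero network already satisfies the stated bound.
\end{proof}

\subsection{Bounding the constant for DCNNs}

\begin{proof}[Proof of Theorem \ref{deep}]
We use Theorem 1 of \cite{MSZ} with the constant given in its proof. Suppose that
$$ Q(x)=Q(0)+\sum_{i=1}^{n_q}\sum_{\ell=1}^q\beta_{i,\ell}(\xi_i\cdot x)^\ell $$
with unit vectors $\xi_i$. Then, for $f\circ Q\in{\mathcal F}_{q,\alpha}$, the network has error at most $4(1+2q\|\beta\|_1)^\alpha N^{-\alpha}$ and at most $(30+28n_q)N+(8d+q+44)n_q+4s+49$ free parameters. Since $n_q\leq d^q$, it suffices to find such a representation with $\|\beta\|_1\leq C_qd^{2q}$.

Choose $\xi_1,\ldots,\xi_{n_q}\in\partial\BB$ to maximize the absolute value of the interpolation determinant for forms of degree $q$. The Lagrange forms $\Lambda_i$ then satisfy $|\Lambda_i|\leq1$ on $\partial\BB$. For $|\theta|=1$ and $\ell\leq q$, interpolate the form $y\mapsto(y\cdot\theta)^{q-\ell}(y\cdot x)^\ell$ and evaluate at $y=\theta$. This gives
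$$ (\theta\cdot x)^\ell=\sum_{i=1}^{n_q}\Lambda_i(\theta)(\xi_i\cdot\theta)^{q-\ell}(\xi_i\cdot x)^\ell, $$
where the absolute values of the coefficients sum to at most $n_q$.

By polarization, each monomial of degree $\ell\leq q$ is a combination of such powers $(\theta\cdot x)^\ell$ with total weight at most $C_q$. The polynomial $Q$ has at most $(d+1)^q$ monomials. Each coefficient is at most $C_q$ in absolute value, as we see by restricting $Q$ to the variables occurring in that monomial. Hence $\|\beta\|_1\leq C_qd^{2q}$, which completes the proof.
\end{proof}

\end{document}
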